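# On Testing the Clusterability of Distributions: Optimal Rates with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe samples from $m$ unknown distributions on an alphabet of size $n$, and ask whether these distributions take at most $k$ distinct values or are $\epsilon$-far from doing so. Levi, Ron and Rubinfeld introduced this problem and left it open for $k>1$ when the tester cannot choose which distribution to sample. For $n\ge m$, we determine its sample complexity in all four parameters, up to logarithmic factors:
$$\frac{\sqrt{kmn}}{\epsilon^2}+\frac{k^{2/3}m^{1/3}n^{2/3}}{\epsilon^{4/3}}.$$
The number $k$ may be as large as a constant fraction of $m$. With the additional term $m/\epsilon^2$, the same rate is optimal for finding the classes. This second result also covers $m>n$, and assumes neither separation nor balance. For square tables and constant accuracy, both tasks take about $k^{2/3}n$ samples, whereas estimating the distributions takes $kn$. The results concern sample size only: our procedures use exhaustive search.

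**Keywords:** distribution testing, clusterability, clustering of distributions, sample complexity.

## 1 Introduction

Many data sets contain a few observations from each of a large number of discrete distributions. Examples are the words that follow a given word, the successors of a state in a Markov chain, and the purchases of a customer. A common response to the shortage of data is to postulate that the distributions fall into a smaller number of classes, as in class-based language models (Brown et al., 1992) and in state aggregation. One then wants to check the postulate and to find the classes.

Levi, Ron and Rubinfeld (2013) formalized the first task as *testing clusterability*. They gave a tester that chooses which distribution to sample, and left open the case of passive observation with more than one class. In applications the observations are usually passive and the classes are numerous, so the dependence on their number matters. This paper determines that dependence.

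### 1.1 Modeling assumption

We work in the uniform sampling model of Levi et al. (2013). There are $m$ unknown distributions $D_1,\dots,D_m$ on $[n]$, viewed as the rows of a table. An observation is a pair $(I,X)$, where $I$ is uniform on $[m]$ and $X\sim D_I$. A *class* is a maximal set of identical rows, and the collection is *$k$-clusterable* if it has at most $k$ classes.

No other assumption is made. Classes may be arbitrarily small or arbitrarily close to each other, and each may have its own frequent symbols.

### 1.2 Contribution

Our results are expressed in terms of
$$s^\star=s^\star(m,n,k,\epsilon):=\frac{m}{\epsilon^2}+\frac{\sqrt{kmn}}{\epsilon^2}+\frac{k^{2/3}m^{1/3}n^{2/3}}{\epsilon^{4/3}}.$$
The notation $\widetilde\Theta$ hides a fixed power of $\log(mn/\epsilon)$, and $c,C$ are numerical constants.

#### 1.2.1 Testing clusterability

**Theorem 1.** *Let $k\ge2$, $n\ge m\ge Ck$ and $\epsilon\le c$. Distinguishing $k$-clusterable collections from those at average $\ell_1$-distance at least $\epsilon$ from every $k$-clusterable collection takes $\widetilde\Theta(s^\star)$ samples.*

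The first term of $s^\star$ is dominated when $n\ge m$. The other two equal $k$ times the cost of testing whether $m/k$ rows are all identical. Thus the tester pays no more than it would to check $k$ given classes of equal size one at a time.

#### 1.2.2 Finding the classes

**Theorem 2.** *Let $k\ge2$, $m\ge Ck$, $n\ge C\log k$ and $\epsilon\le c$. Given a $k$-clusterable collection, finding a partition into at most $k$ parts, such that the rows are at average $\ell_1$-distance at most $\epsilon$ from the mean of their part, takes $\widetilde\Theta(s^\star)$ samples.*

For $m=n$ and small constant $\epsilon$, both rates are $k^{2/3}n$. Comparing the rows in pairs takes about $n^{5/3}$ samples. Estimating the $k$ distributions takes order $kn$ samples even if the classes are given. So the classes can be found and validated when the data are still too scarce to estimate their distributions.

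### 1.3 Connection with the literature

#### 1.3.1 Testing collections of distributions

For $k=1$, Levi et al. (2013) obtained nearly tight bounds for large alphabets, and Diakonikolas and Kane (2016) obtained the optimal rate $\sqrt{mn}/\epsilon^2+m^{1/3}n^{2/3}/\epsilon^{4/3}$. Checking a given partition is a conditional independence test (Canonne et al., 2018). We know of no published bound in the sampling model that is sharp in $k$.

Huang et al. (2018) showed that testing and learning a square table of constant rank both take order $n$ samples, and asked which structures make testing easier than learning. Theorem 1 gives an example with a gap of $k^{1/3}$.

#### 1.3.2 Clustering

The closest work is that of Kumar, Pote and Scarlett (2025). They recover exactly two $\epsilon$-separated classes, or any constant number of them, with adaptive queries. For two balanced classes their rate is $s^\star(m,n,2,\epsilon)$, up to a logarithm. Theorem 2 bounds an average error instead, and covers passive data, arbitrary $k$ and non-separated classes.

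The first two terms of $s^\star$ have counterparts for isotropic Gaussian mixtures (Banks et al., 2018; Even et al., 2024). The third arises because the noise level of each symbol depends on the unknown class.

#### 1.3.3 Techniques

We compare rows through test functions built from other rows. This is a version, for sets of rows, of the proxy distance of Zhang et al. (2017), which Issartel (2019) uses in estimating covering numbers of graphons. Our test sets combine the empirical sign sets of Gerber et al. (2023) with likelihood-ratio level sets, as in Pensia et al. (2024).

We select centers by a minimum-distance rule (Yatracos, 1985) and assign rows with the exponential shifts of Miller et al. (2013). The lower bounds use paired perturbations (Paninski, 2008), masking by frequent symbols (Diakonikolas and Kane, 2016), and moment matching (Wu and Yang, 2019). Apart from textbook inequalities, the only result used without proof is the closeness tester of Diakonikolas et al. (2021), stated in Section 4.3.

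**Outline of the paper.** Section 2 fixes the setting. Section 3 introduces a family of distances between rows. Section 4 treats clustering and Section 5 treats testing. Section 6 considers an unknown $k$, and Section 7 lists the limitations. The appendices contain the proofs of the lemmas, propositions and lower bounds.

**Notation.** The constants $c,C$ may change from line to line. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. For a vector $P$ and a set $U\subset[n]$, let $P(U)=\sum_{x\in U}P(x)$. A set $S$ of rows used as a subscript denotes an *average*, as in $D_S=|S|^{-1}\sum_{i\in S}D_i$. "W.h.p." means with probability at least $0.999$.

## 2 Model

### 2.1 Setting

Throughout, $m,n\ge2$, $k\le m$ and $\epsilon\le1$. The distance to clusterability and the cost of a partition $\mathcal P$ of $[m]$ are
$$\mathrm{dist}_k=\min_{Q_1,\dots,Q_k}\frac1m\sum_{i}\min_{j\le k}\|D_i-Q_j\|_1,\qquad \mathrm{cost}(\mathcal P)=\frac1m\sum_{g\in\mathcal P}\sum_{i\in g}\|D_i-D_g\|_1,$$
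where the $Q_j$ are distributions. If $\mathcal P$ has at most $k$ parts, then $\mathrm{dist}_k\le\mathrm{cost}(\mathcal P)$.

A *tester* must accept if the collection is $k$-clusterable and reject if $\mathrm{dist}_k\ge\epsilon$. A *clustering procedure* must return, for every $k$-clusterable collection, a partition with at most $k$ parts and cost at most $\epsilon$. Each must succeed with probability at least $2/3$.

### 2.2 Poisson batches

Let $t=s/m$ and $\Lambda_i=tD_i$. A *batch* is an array of independent counts $N_i(x)\sim\mathrm{Poi}(\Lambda_i(x))$. We use ten independent batches $N^{(1)},\dots,N^{(10)}$, which can be simulated w.h.p. from $O(s)$ observations.

Set $L=C_0\log(mnt)$ for a large numerical constant $C_0$, and assume $t\ge8L$. We write **$a\lesssim b$ if $a\le L^Cb$** for a numerical constant $C$. Errors will be measured by the increasing concave function
$$\psi(u)=\frac1t+\frac{\sqrt{nu}}{t}+\frac{nu}{t^{3/2}}.$$
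For every $K\ge1$,
$$s\ge Ks^\star\quad\Longrightarrow\quad\psi(k/m)\le3\epsilon^2/K.\tag{1}$$

If $X$ is Poisson, or a sum of independent Bernoulli variables, Chernoff's bound gives
$$\mathbb P\big(|\sqrt X-\sqrt{\mathbb EX}|\ge u\big)\le2e^{-u^2}.\tag{2}$$
In particular, $|\sqrt{N_S(U)}-\sqrt{\Lambda_S(U)}|\ge u$ has probability at most $2e^{-|S|u^2}$.

## 3 A distance for each scale

A *scale* is a power of two $\rho\in[1,m]$. By (2), a set of $\rho$ rows supports about $e^{\rho L}$ simultaneous measurements of accuracy $\sqrt L$. This exceeds the number of pairs of such sets, so we can let every pair propose its own measurements.

Let $\eta_\rho=\sqrt{L/\rho}$. For each ordered pair $(S,T)$ of sets of $\rho$ rows, put $\widehat h=\sqrt{N^{(1)}_S}-\sqrt{N^{(1)}_T}$ and form the sets of columns
$$U_+=\{\widehat h>0\},\qquad U_l=\Big\{\widehat h\ge4\eta_\rho,\ \ 2^{-l-1}<\widehat h\big/\sqrt{N^{(1)}_S}\le2^{-l}\Big\},\quad l=0,\dots,\lfloor L\rfloor.$$
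Let $\mathcal U_\rho$ be the family of all these sets, so that $|\mathcal U_\rho|\le(L+2)m^{2\rho}$. The *profile* of row $i$ at scale $\rho$, and the associated distance, are
$$\alpha_i=\big(\sqrt{\Lambda_i(U)}\big)_{U\in\mathcal U_\rho},\qquad d_\rho(i,j)=\|\alpha_i-\alpha_j\|_\infty.$$
Some pairs $(S,T)$ lie inside two true classes. These pairs make $d_\rho$ informative.

**Lemma 3.** *W.h.p., the following holds for every scale $\rho$ and all rows $i,j$ whose classes have at least $\rho$ elements. Write $P=\Lambda_i$, $Q=\Lambda_j$ and $h=\sqrt P-\sqrt Q$. If $d_\rho(i,j)\le L^3$, then*
$$\sum_{x:\,|h(x)|>6\eta_\rho}h(x)^2\lesssim1,\tag{3}$$
$$\sum_{x:\,|h(x)|\le6\eta_\rho}\frac{(P(x)-Q(x))^2}{\sqrt{(P\vee Q)(x)/\rho}+1/\rho}\lesssim\sqrt t.\tag{4}$$

See Appendix A for the proof. Applying the Cauchy–Schwarz inequality on each of the two sets of columns gives $\|P-Q\|_1^2\lesssim t+\sqrt t\,(\sqrt{nt/\rho}+n/\rho)$. Equivalently,
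$$\|D_i-D_j\|_1^2\lesssim\psi(1/\rho).\tag{5}$$

## 4 Estimation of the classes

We select a short list of centers at each scale, let the rows choose among them, and then reduce the number of parts to $k$. Appendix B analyzes these three steps.

### 4.1 A list of centers

Fix a scale $\rho$. Each set $S$ of $\rho$ rows gives a *candidate* $\big(\sqrt{N^{(2)}_S(U)}\big)_{U\in\mathcal U_\rho}$. For two candidates $a,b$, let $U_{ab}\in\mathcal U_\rho$ maximize $|a(U)-b(U)|$.

For $\rho=1$, let $\mathcal A_1$ consist of all $m$ candidates. For $\rho\ge2$, consider lists of $k$ candidates, with repetitions allowed. Row $i$ *objects* to a list $\mathcal A$, given a list $\mathcal B$, if
$$\min_{a\in\mathcal A}\ \max_{b\in\mathcal B}\Big|\sqrt{N_i^{(3)}(U_{ab})}-a(U_{ab})\Big|>2\sqrt L.$$
Let $\mathcal A_\rho$ be a list that minimizes the maximum, over $\mathcal B$, of the number of objecting rows.

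Row $i$ is *served* at scale $\rho$ if its class has at least $\rho$ elements and $\|a-\alpha_i\|_\infty\le5\sqrt L$ for some $a\in\mathcal A_\rho$.

**Lemma 4.** *For a $k$-clusterable collection, w.h.p., every row is served at scale $1$, and all but at most $4k\rho$ rows are served at each scale $\rho$.*

### 4.2 A preliminary partition

If each row chose its best center, noise could scatter one class over many centers. We prevent this with random shifts shared by all rows. For each scale and each entry $a$ of $\mathcal A_\rho$, draw an independent exponential variable $\xi_a$ of mean $L^{3/2}$. Row $i$ chooses the entry minimizing
$$\max_{b\in\mathcal A_\rho}\Big|\sqrt{N^{(4)}_i(U_{ab})}-a(U_{ab})\Big|-\xi_a.\tag{6}$$
Two rows are in the same part of the partition $\mathcal P$ if their choices agree at every scale. A *piece* is a non-empty intersection of a part of $\mathcal P$ with a class.

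**Proposition 5.** *For a $k$-clusterable collection, with probability at least $0.98$, there are scales $\rho_1,\dots,\rho_m$, constant on classes, such that:*

1. *$\sum_i1/\rho_i\lesssim k$;*
2. *any two rows $i,j$ in the same part satisfy (3) and (4) with $\rho=\rho_i\wedge\rho_j$;*
3. *there are at most $200k$ pieces;*
4. *$\mathrm{cost}(\mathcal P)^2\lesssim\psi(k/m)$.*

### 4.3 Reduction to $k$ parts

We use the following result of Diakonikolas et al. (2021).

> Given $C\big(n^{2/3}\log^{1/3}(1/\gamma)/\theta^{4/3}+(\sqrt{n\log(1/\gamma)}+\log(1/\gamma))/\theta^2\big)$ samples from each of two distributions $p,q$ on $[n]$, one can distinguish $p=q$ from $\|p-q\|_1\ge\theta$ with error probability at most $\gamma$.

For each $r\le m$ and each pair $S,T$ of sets of $r$ rows, run this test on the pooled observations of $S$ in batch 9 and of $T$ in batch 10. Use $\gamma=e^{-rL}$ and $\theta=\theta_r:=C\sqrt{L\psi(1/r)}$, and accept automatically if $\theta_r>2$.

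A set of rows is *coherent* if all pairs of its subsets of equal size are accepted. A partition $\mathcal Z$ is *admissible* if it has at most $k$ parts, all of them coherent, and its common refinement with $\mathcal P$ has at most $200k$ parts.

**Lemma 6.** *For any collection, w.h.p., every class is coherent and every admissible partition satisfies*
$$\mathrm{cost}(\mathcal Z)\le2\,\mathrm{cost}(\mathcal P)+C\sqrt{L\psi(k/m)}.$$

### 4.4 Results on the clustering problem

The clustering procedure returns any admissible partition. On the events of Proposition 5 and Lemma 6, the partition into classes is admissible, and every admissible partition has squared cost $\lesssim\psi(k/m)$. Together with (1), this proves the upper bound.

**Theorem 7.** *For all $m,n,k,\epsilon$, there is a clustering procedure using at most $Cs^\star\log^C(mn/\epsilon)$ samples.*

The matching lower bound is proved in Appendix D.2.

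**Theorem 8.** *Under the conditions of Theorem 2, every clustering procedure uses at least $cs^\star/\log m$ samples.*

## 5 Testing clusterability

Lemma 6 holds for all collections. It therefore remains to certify, without assuming clusterability, that $\mathcal P$ has small cost. Write $g(i)$ for the part containing $i$. We will estimate a weighted quadratic cost
$$R=\sum_{i,x}\frac{(\Lambda_i(x)-\Lambda_{g(i)}(x))^2}{q_{g(i)}(x)},$$
which controls the $\ell_1$ cost by the Cauchy–Schwarz inequality.

> **Observation.** Suppose each class puts an extra probability $1/(10t)$ on a few columns of its own. Most rows have no observation from this extra mass, so it does not reveal their class. Mixing such classes costs almost nothing in $\ell_1$, but can make $R$ very large if $q_g$ only reflects the mean of the part.

The few rows with *two* observations in these columns are enough to locate the columns. We use them to increase $q$ where necessary. The proofs for Sections 5.1 and 5.2 are in Appendix C.

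### 5.1 Choice of the weights

Assume $n\ge m$, and set
$$\lambda=\frac tn+\frac km,\qquad\Sigma=\sqrt{\frac{kmt}{\lambda}},\qquad p_g(x)=N_g^{(5)}(x)+\lambda.$$
Since $m^2/\Sigma^2=m/(nk)+1/t\le2$, we have
$$k/\lambda\le m\le\sqrt2\,\Sigma.\tag{7}$$

A *level* is a number $\nu\in\{2\lambda,4\lambda,8\lambda,\dots\}$ with $\nu\le2t$. For $U\subset[n]$, let $\widehat W_\nu(U)$ be the number of rows $i$ that have at least two observations of batch 6 in $\{x\in U:p_{g(i)}(x)\le\nu\}$. The set $U$ is *crowded* at level $\nu$ if
$$\widehat W_\nu(U)>\tau_\nu(U):=\frac{4L\nu}{\lambda}|U|+\frac{t\nu^2}{\lambda}|U|^2.$$
Let $B_\nu$ be the union of a maximal family of disjoint sets that are crowded at level $\nu$. Define
$$q_g(x)=p_g(x)+\sum_\nu\nu\,\mathbf 1\{x\in B_\nu\}.$$

**Proposition 9.** *There is a numerical constant $C_1$ such that, for a $k$-clusterable collection and given the event of Proposition 5, w.h.p.,*
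$$\sum_{i,x}q_{g(i)}(x)\le L^{C_1}mn\lambda\qquad\text{and}\qquad R\le L^{C_1}\Sigma.$$

### 5.2 Estimation of the quadratic cost

An inner product of two independent batches gives an unbiased estimator of $R$:
$$\widehat R=\sum_{i,x}\frac{\big(N_i^{(7)}(x)-N^{(7)}_{g(i)}(x)\big)\big(N_i^{(8)}(x)-N^{(8)}_{g(i)}(x)\big)}{q_{g(i)}(x)}.$$

**Lemma 10.** *For any collection, given a partition $\mathcal P$ with at most $200k$ parts, $|\widehat R-R|\le R/2+CL\Sigma$ with probability at least $0.98$.*

### 5.3 Results on the test

Take $C_1\ge2$. The tester accepts if and only if the following three conditions hold:

1. an admissible partition exists;
2. $\sum_{i,x}q_{g(i)}(x)\le L^{C_1}mn\lambda$;
3. $\widehat R\le3L^{C_1}\Sigma$.

**Theorem 11.** *Let $n\ge m$. With $Cs^\star\log^C(mn/\epsilon)$ samples, this tester errs with probability at most $1/10$ under either hypothesis.*

*Proof.* Propositions 5 and 9 and Lemmas 6 and 10 show that a $k$-clusterable collection is accepted.

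Now consider any collection, and suppose that the tester accepts and that the events of Lemmas 6 and 10 hold. Condition 1 ensures that $\mathcal P$ has at most $200k$ parts, so condition 3 gives $R\lesssim\Sigma$. By condition 2,
$$\mathrm{cost}(\mathcal P)^2\le\frac{R\sum_{i,x}q_{g(i)}(x)}{(mt)^2}\lesssim\frac{n\sqrt{k\lambda/m}}{t^{3/2}}\le\psi(k/m).$$
By Lemma 6 and (1), an admissible partition has cost less than $\epsilon$. Hence $\mathrm{dist}_k<\epsilon$. ∎

The next result, proved in Appendix D.3, completes Theorem 1.

**Theorem 12.** *Under the conditions of Theorem 1, every tester uses at least $cs^\star/\log^5m$ samples.*

## 6 Further considerations: an unknown number of classes

The tester can also select the number of classes. Run it for $k=1,2,\dots$ on a common stream of observations, each time taking the majority of $O(\log m)$ independent repetitions. Stop at the first acceptance. A union bound over $k\le m$ gives the following.

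**Corollary 13.** *Let $n\ge m$, and let $k_0$ be the unknown number of classes. With probability at least $2/3$, this procedure stops after at most $Cs^\star(m,n,k_0,\epsilon)\log^C(mn/\epsilon)$ observations and returns $\widehat k\le k_0$ with $\mathrm{dist}_{\widehat k}<\epsilon$.*

## 7 Discussion

### 7.1 On the range of the results

For $m>n$, the clustering rate is given by Theorem 2, but we do not determine the testing rate. Adding unused symbols gives a tester with about $s^\star(m,m,k,\epsilon)$ samples, which we do not claim to be optimal. Levi et al. (2013) also consider non-uniform sampling of the rows and classes of small positive diameter. These variants are not treated here.

### 7.2 On computation

Our procedures search over subsets of rows and columns. For Gaussian mixtures with many components, there is evidence that polynomial-time methods need more data than unrestricted ones (Even et al., 2024). Whether $s^\star$ is attainable in polynomial time remains open.

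## Appendix A. Proof of Lemma 3

For each scale $\rho$, fix one subset of size $\rho$ in every class that is large enough. If $i$ and $j$ are in the same class, there is nothing to prove. Otherwise, let $S,T$ be the subsets of their classes, and write $\eta=\eta_\rho$, $d=d_\rho(i,j)$ and $N=N^{(1)}$.

By (2) and a union bound over scales, classes and columns, w.h.p.,
$$|\sqrt{N_S}-\sqrt P|\le\eta\quad\text{and}\quad|\sqrt{N_T}-\sqrt Q|\le\eta$$
at every column. In particular, $|\widehat h-h|\le2\eta$.

**Large differences.** If $h(x)>6\eta$, then $\widehat h(x)>4\eta$ and $\widehat h(x)/\sqrt{N_S(x)}\ge(mt)^{-1/2}$. Hence $x$ belongs to some $U_l$.

On $U_l$, we have $h/\widehat h\in[1/2,3/2]$ and $\sqrt{P/N_S}\in[3/4,5/4]$. Therefore
$$2^{-l}/5\le h/\sqrt P\le2\cdot2^{-l}.$$
This gives $Q(U_l)\le(1-2^{-l}/5)^2P(U_l)$, and so
$$d\ge\frac{2^{-l}}5\sqrt{P(U_l)}\ge\frac1{10}\Big(\sum_{x\in U_l}h(x)^2\Big)^{1/2}.$$
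Squaring, summing over $l$, and exchanging the roles of $S$ and $T$ proves (3).

**Small differences.** Both $\{\widehat h>0\}$ and $\{\widehat h<0\}$ belong to $\mathcal U_\rho$. Every $U\in\mathcal U_\rho$ satisfies $|P(U)-Q(U)|\le2d\sqrt t$, so
$$\sum_x(P(x)-Q(x))\,\mathrm{sign}\,\widehat h(x)\le4d\sqrt t.$$
The terms with $|h(x)|>6\eta$ are non-negative on the event above.

The remaining terms are independent. Their squared coefficients sum to at most $36\eta^2\cdot4t\le144Lt$. By Hoeffding's inequality, their sum is at least its expectation minus $17L\sqrt t$, except with probability $e^{-L}$. After a union bound over scales and pairs of classes, this expectation is therefore $\lesssim\sqrt t$ whenever $d\le L^3$.

Inequality (4) now follows from the next lemma, applied with $\mu=\rho(P\vee Q)(x)$ and $\mu'=\rho(P\wedge Q)(x)$. ∎

The lemma is a weak form of an estimate of Gerber et al. (2023).

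**Lemma 14.** *Let $X\sim\mathrm{Poi}(\mu)$ and $Y\sim\mathrm{Poi}(\mu')$ be independent, with $0\le\sqrt\mu-\sqrt{\mu'}\le6\sqrt L$. Then*
$$\mathbb E\,\mathrm{sign}(X-Y)\ge\frac{c(\mu-\mu')}{L\sqrt{1+\mu}}.$$

*Proof.* For $u\in[\mu',\mu]$, let $X_u\sim\mathrm{Poi}(u)$. The function $u\mapsto\mathbb E\,\mathrm{sign}(X_u-Y)$ vanishes at $\mu'$. Its derivative is at least
$$\mathbb P(X_u=Y)=e^{-(\sqrt u-\sqrt{\mu'})^2}\sum_l\mathbb P\big(\mathrm{Poi}(\sqrt{u\mu'})=l\big)^2\ge\frac{c\,e^{-(\sqrt u-\sqrt{\mu'})^2}}{\sqrt{1+\mu}}.$$
For the last inequality, Chebyshev's inequality puts mass $3/4$ on at most $4\sqrt\mu+1$ integers, and we apply the Cauchy–Schwarz inequality.

On the first $1/(36L)$ fraction of $[\mu',\mu]$, we have $\sqrt u-\sqrt{\mu'}\le1$. Integrating over this subinterval proves the claim. ∎

## Appendix B. Estimation of the classes

### B.1 Proof of Lemma 4: the lists

Condition on batch 1. Call a row *large* at scale $\rho$ if its class has at least $\rho$ elements. At most $k\rho$ rows are not large.

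For each class of large rows, fix a subset of size $\rho$, and let $a_i^*$ be the resulting candidate for the class of $i$. By (2) and the bound on $|\mathcal U_\rho|$, w.h.p., $\|a_i^*-\alpha_i\|_\infty\le\sqrt L$ for all large rows at all scales. This settles $\rho=1$.

Let $\rho\ge2$. If no row is large, the claim is trivial. Otherwise, let $\mathcal A^*$ be a list containing all the $a_i^*$.

Condition also on batch 2. Call row $i$ *noisy* for $(\mathcal A,\mathcal B)$ if
$$\Big|\sqrt{N^{(3)}_i(U_{ab})}-\alpha_i(U_{ab})\Big|>\sqrt L\quad\text{for some }a\in\mathcal A,\ b\in\mathcal B.$$
Rows are noisy independently, each with probability at most $2k^2e^{-L}$. There are at most $m^{2k\rho}$ pairs of lists. The probability that some pair has $k\rho$ noisy rows is thus at most $(2m^3k^2e^{-L})^{k\rho}$. W.h.p., this happens at no scale.

A large row that is not noisy for $(\mathcal A^*,\mathcal B)$ does not object to $\mathcal A^*$, as is seen by taking $a=a_i^*$. So at most $2k\rho$ rows object to $\mathcal A^*$, whatever $\mathcal B$ is. By minimality, at most $2k\rho$ rows object to $\mathcal A_\rho$ given $\mathcal A^*$.

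Hence all but $4k\rho$ rows are large, do not object, and are not noisy for $(\mathcal A_\rho,\mathcal A^*)$. For such a row, take $b=a_i^*$. Some $a\in\mathcal A_\rho$ satisfies
$$\|a-b\|_\infty=|a(U_{ab})-b(U_{ab})|\le2\sqrt L+\sqrt L+\sqrt L.$$
Therefore $\|a-\alpha_i\|_\infty\le5\sqrt L$. ∎

### B.2 Proof of Proposition 5: the preliminary partition

Work on the events of Lemmas 3 and 4. Let $\rho_i$ be the largest scale such that $i$ is served at all scales up to $\rho_i$. It depends only on the class of $i$.

**Point 1.** A row with $\rho_i=\rho$ is not served at scale $2\rho$, unless $2\rho>m$. In either case, at most $8k\rho$ rows have $\rho_i=\rho$. Thus $\sum_i1/\rho_i\le8k(1+\log_2m)$.

**Point 2.** Let
$$F_i(a)=\max_{b\in\mathcal A_\rho}|\alpha_i(U_{ab})-a(U_{ab})|.$$
W.h.p., the maximum in (6) is within $\sqrt L$ of $F_i(a)$ for all rows, entries and scales, and all shifts are at most $L^{5/2}$.

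Suppose that $i$ is served by $b$ and chooses $a$. Since $F_i(b)\le5\sqrt L$, we have $F_i(a)\le7\sqrt L+L^{5/2}$. Evaluating at $U_{ab}$ gives $\|a-b\|_\infty\le F_i(a)+5\sqrt L$. Consequently,
$$\|a-\alpha_i\|_\infty\le17\sqrt L+L^{5/2}\le L^3/2.$$
Two rows in the same part are both served at scale $\rho=\rho_i\wedge\rho_j$ and make the same choice there. So $d_\rho(i,j)\le L^3$, and Lemma 3 applies.

**Point 3.** Condition on batches 1–3. Fix a class and a scale, and let $F$ be the function $F_i$ shared by the rows of the class. Let $H_\rho$ be the number of entries at which $F(a)-\xi_a$ is within $2\sqrt L$ of its minimum. On the event in Point 2, all rows of the class choose among these entries.

Given the other shifts, there is a number $z$ such that $a$ is the minimizer when $\xi_a\ge z$, and is counted in $H_\rho$ when $\xi_a\ge z-2\sqrt L$. The second event is at most $e^{2/L}$ times as likely as the first. Summing over $a$ gives $\mathbb EH_\rho\le e^{2/L}$.

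The class meets at most $\prod_\rho H_\rho$ parts. The shifts are independent across scales, so this product has expectation at most $e^{2(1+\log_2m)/L}\le2$. Markov's inequality gives at most $200k$ pieces, except with probability $0.01$.

**Point 4.** Let $\mathbb E_{ij}$ denote the average over a uniform row $i$ and a uniform row $j\in g(i)$. Both marginals are uniform. By (5), the concavity of $\psi$ and Point 1,
$$\mathrm{cost}(\mathcal P)^2\le\mathbb E_{ij}\|D_i-D_j\|_1^2\lesssim\psi\big(\mathbb E_{ij}[1/\rho_i+1/\rho_j]\big)\lesssim\psi(k/m).\qquad∎$$

### B.3 Proof of Lemma 6: admissible partitions

Taken in random order, the pooled observations of a set $S$ of $r$ rows form an i.i.d. sample from $D_S$ of size $\mathrm{Poi}(rt)$. This size is below $rt/2$ with probability at most $e^{-rt/8}\le e^{-rL}$. By the choice of $\theta_r$, the closeness test needs at most $rt/2$ observations.

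Take a union bound over $r$ and over the at most $m^{2r}$ pairs. W.h.p., every pair with $D_S=D_T$ is accepted, and every accepted pair satisfies $\|D_S-D_T\|_1\le\theta_r$. In particular, every class is coherent.

If $Z$ is coherent and $S\subset Z$, averaging over all $T\subset Z$ with $|T|=|S|$ gives $\|D_S-D_Z\|_1\le\theta_{|S|}$.

Now let $S=g\cap Z$ be non-empty, with $g\in\mathcal P$ and $Z\in\mathcal Z$. For $i\in S$,
$$\|D_i-D_Z\|_1\le\|D_i-D_g\|_1+\|D_g-D_S\|_1+\theta_{|S|}.$$
Averaged over the rows, each of the first two terms is at most $\mathrm{cost}(\mathcal P)$. The average of $1/|S|$ is at most $200k/m$. By concavity, the last term therefore averages to at most $C\sqrt{L\psi(k/m)}$. ∎

## Appendix C. Certification of the partition

We condition on $\mathcal P$. By (2), for any collection, w.h.p.,
$$\Lambda_g(x)\le2p_g(x)+2L/|g|\qquad\text{for all }g\text{ and }x.\tag{8}$$

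### C.1 Proof of Proposition 9: the weights

For $i\in g$, define
$$\kappa_i=\frac1{\rho_i}+\frac1{|g|}\Big(1+\sum_{j\in g}\frac1{\rho_j}\Big).$$
These numbers are constant on pieces. Points 1 and 3 of Proposition 5 give $\sum_i\kappa_i\lesssim k$.

Call $(i,x)$ a *spike* if
$$\Lambda_i(x)>1000\big(p_{g(i)}(x)+L\kappa_i\big).$$
Let $\Lambda_i^{\rm sp}$ be the restriction of $\Lambda_i$ to its spikes.

**Step 1: spikes have small mass.** Let $(i,x)$ be a spike and $g=g(i)$. By (8), $\Lambda_i(x)>16\Lambda_g(x)$. By Markov's inequality, at least half of the rows $j\in g$ satisfy both $\Lambda_j(x)\le4\Lambda_g(x)$ and $1/\rho_j\le4\kappa_i$. For these rows,
$$\big(\sqrt{\Lambda_i(x)}-\sqrt{\Lambda_j(x)}\big)^2\ge\frac{\Lambda_i(x)}4>250L\kappa_i\ge\frac{36L}{\rho_i\wedge\rho_j}.$$
So $x$ contributes at least $\Lambda_i(x)/4$ to the sum (3) for the pair $(i,j)$. Averaging (3) over $j\in g$ yields
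$$\|\Lambda_i^{\rm sp}\|_1\lesssim1\qquad\text{for every row }i.\tag{9}$$

**Step 2: few columns are crowded.** Let $W_\nu(U)$ be the expectation of $\widehat W_\nu(U)$ over batch 6. Set
$$\mu_i=\Lambda_i\big(\{x\in U:p_{g(i)}(x)\le\nu\}\big).$$
Elementary bounds on $\mathbb P(\mathrm{Poi}(\mu_i)\ge2)$ give
$$\frac16\sum_i(1\wedge\mu_i)^2\le W_\nu(U)\le\sum_i(1\wedge\mu_i)^2.\tag{10}$$

By (2) and a union bound, w.h.p., $\big|\sqrt{\widehat W_\nu(U)}-\sqrt{W_\nu(U)}\big|\le\sqrt{L|U|}$ for all $U$ and $\nu$. Hence crowded sets satisfy $W_\nu\ge\tau_\nu/4$, and the other sets satisfy $W_\nu\le3\tau_\nu$.

The non-spike part of $\mu_i$ is at most $\Lambda_i(U)$, and is also $\lesssim|U|(\nu+\kappa_i)$. Using $(1\wedge(a+b))^2\le2a+2b^2$, we obtain
$$W_\nu(U)\lesssim\sum_i\Lambda_i^{\rm sp}(U)+|U|\sum_i(\nu+\kappa_i)\Lambda_i(U).$$
For a crowded set, one of these two terms is $\gtrsim\tau_\nu(U)$. In either case,
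$$|U|\lesssim\frac\lambda\nu\sum_i\Lambda^{\rm sp}_i(U)+\frac{\lambda}{t\nu^2}\sum_i(\nu+\kappa_i)\Lambda_i(U).$$

Sum this over the disjoint sets forming $B_\nu$. By (9) and $\sum_i\kappa_i\lesssim k\le m\nu$, we get $|B_\nu|\lesssim m\lambda/\nu$.

There are $\lesssim1$ levels, and batch 5 contains at most $2mt$ observations w.h.p. Therefore
$$\sum_{i,x}q_{g(i)}(x)\lesssim mt+mn\lambda+m^2\lambda\lesssim mn\lambda.$$
This is the first assertion of the proposition.

**Step 3: spikes have small weighted energy.** We show that
$$\sum_{i,x}\frac{\Lambda_i^{\rm sp}(x)^2}{q_{g(i)}(x)}\lesssim\Sigma.\tag{11}$$
By (9), the entries with $q_{g(i)}(x)>t$ contribute $\lesssim m$.

For the other entries, fix a piece $S\subset g$, a level $\nu$, and a number $\ell\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $\ell\le t$. All rows $i\in S$ have the same intensities and the same spikes. Let $U$ be the set of their spike columns satisfying
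$$\nu/2\le q_g(x)<\nu\qquad\text{and}\qquad\ell\le\Lambda_i(x)<2\ell.$$
These entries contribute at most $8|S|\ell^2|U|/\nu$ to (11). We may assume $U\ne\emptyset$.

The set $U$ is disjoint from $B_\nu$, because $q_g\ge\nu$ on $B_\nu$. By maximality, $U$ is not crowded. Also, $p_g\le\nu$ on $U$, and $\ell|U|\lesssim1$ by (9). Thus (10) gives
$$|S|\ell^2|U|^2\lesssim W_\nu(U)\lesssim\frac\nu\lambda|U|+\frac{t\nu^2}{\lambda}|U|^2.$$
There are two cases.

- If the first term on the right is the larger, the contribution is $\lesssim1/\lambda$.
- Otherwise $\ell/\nu\lesssim\sqrt{t/(\lambda|S|)}$. Since $\ell|U|\lesssim1$, the contribution is $\lesssim\sqrt{|S|t/\lambda}$.

There are $\lesssim1$ pairs $(\nu,\ell)$, and at most $200k$ pieces with total size $m$. The sum in (11) is therefore $\lesssim m+k/\lambda+\sqrt{kmt/\lambda}$. By (7), this proves (11).

**Step 4: conclusion.** With $\mathbb E_{ij}$ as in Appendix B.2,
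$$R=\frac m2\,\mathbb E_{ij}\sum_x\frac{(\Lambda_i(x)-\Lambda_j(x))^2}{q_{g(i)}(x)}.$$
If the larger of $\Lambda_i(x)$ and $\Lambda_j(x)$ is a spike, the numerator is at most $\Lambda_i^{\rm sp}(x)^2+\Lambda_j^{\rm sp}(x)^2$. By (11), these terms contribute $\lesssim\Sigma$.

For the other terms, use the notation of Lemma 3 with $\rho=\rho_i\wedge\rho_j$. Put $\kappa=\kappa_i+\kappa_j\ge1/\rho$ and $q=q_{g(i)}(x)\ge\lambda$. Then $P\vee Q\lesssim q+\kappa$ at $x$, which implies
$$\frac{(P-Q)^2}q\lesssim h^2\Big(1+\frac\kappa\lambda\Big),\qquad\frac{\sqrt{(P\vee Q)/\rho}+1/\rho}{q}\lesssim\sqrt{\frac\kappa\lambda}+\frac\kappa\lambda.$$
Use the first bound with (3) and the second with (4). The sum over these columns is
$$\lesssim1+\frac\kappa\lambda+\sqrt t\Big(\sqrt{\frac\kappa\lambda}+\frac\kappa\lambda\Big).$$
Since $\mathbb E_{ij}\kappa\lesssim k/m\le\lambda$, the contribution to $R$ is $\lesssim m+\sqrt{kmt/\lambda}\lesssim\Sigma$. ∎

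### C.2 Proof of Lemma 10: the statistic

Condition on batches 5 and 6, and assume (8).

Let $X,X'$ be independent vectors of independent Poisson variables with mean vector $\mu$, and let $\Pi$ be an orthogonal projection. Then $\langle X,\Pi X'\rangle$ has mean $\|\Pi\mu\|_2^2$ and variance
$$2\sum_i\mu_i(\Pi\mu)_i^2+\sum_{i,j}\Pi_{ij}^2\mu_i\mu_j\le2\sum_i\mu_i(\Pi\mu)_i^2+\|\mu\|_2^2.$$
Apply this to each part and each column, with $\Pi$ the centering projection. We get $\mathbb E\widehat R=R$ and
$$\mathrm{Var}\,\widehat R\le2\sqrt V R+V,\qquad V:=\sum_{i,x}\frac{\Lambda_i(x)^2}{q_{g(i)}(x)^2}.$$

By (8), (7) and the bound on the number of parts,
$$V\le\frac{2R}\lambda+2\sum_g|g|\,\frac t\lambda\Big(2+\frac{2L}{|g|\lambda}\Big)\le\frac{2R}\lambda+\frac{CLmt}{\lambda}\le C(R\Sigma+L\Sigma^2).$$
For a sufficiently large constant $C'$, it follows that $\mathrm{Var}\,\widehat R\le(R+C'L\Sigma)^2/400$. Chebyshev's inequality completes the proof. ∎

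## Appendix D. Lower bounds

In this appendix, $s$ is the number of samples used by a given procedure.

### D.1 A common construction

Form $n'=\lfloor n/2\rfloor$ pairs of columns $(x,+),(x,-)$. Divide the rows into $G\le k$ groups of size $r=\lfloor m/G\rfloor$. Given $t_0>0$, put $\mu=rt_0/n'$. The fewer than $G$ leftover rows have uniform intensities with total $t_0$. Let $\delta=C\epsilon\le1/2$, with $C$ large.

The groups are generated independently. Within a group:

- Each pair $x$ is independently *heavy* or *light*. In the **plain version**, all pairs are light. In the **masked version**, defined for $\mu\le1/2$, a pair is heavy with probability $\mu$.
- Each row $i$ has a label $z_i$ and an independent uniform sign $u_i$.
- Each label $z$ and pair $x$ have an independent uniform sign $v_{zx}$.

The Poisson intensity of row $i$ at $(x,\pm)$ is
$$\frac{\mu}{2r}\big(1\pm\delta u_iv_{z_ix}\big)\ \text{ if $x$ is light},\qquad\frac1{2r}\ \text{ if $x$ is heavy}.$$
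Normalizing these intensities defines $D_i$.

**Simulation.** Every row has total intensity at least $t_0$, with equality in the plain version. The Poisson counts simulate $s$ observations, with failure probability at most $0.01$, in each of two cases.

- *Plain version with $t_0=10s/m$.* Order the counted observations at random and keep the first $s$.
- *Either version with $t_0=C(s/m+\log m)$.* Draw $s$ uniform row indices and use the observations of each row in random order. By Chernoff's bound, each row has at least $t_0/2$ observations and is requested at most $t_0/2$ times.

**Separation.** Call a group *good* if it has at least $n'/4$ light pairs and at most $10^5\mu n'$ heavy pairs. For $n\ge C$, a group is good with probability at least $0.9999$.

In a good group, $D_i(x,+)-D_i(x,-)$ has sign $u_iv_{z_ix}$ and magnitude at least $c\delta/n'$ on every light pair. Consider two rows in good groups that differ in group, label or sign. Their sign patterns are either opposite or independent. By Hoeffding's inequality, for a numerical constant $c_1$,
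$$\|D_i-D_j\|_1\ge c_1\delta\quad\text{except with probability }e^{-cn}.\tag{12}$$
We choose the constant in $\delta$ so that $c_1\delta\ge40\epsilon$.

**Likelihood ratios.** Let $\mathbb P_0$ be the law of the counts when $\delta=0$.

**Lemma 15.** *Consider one group whose rows share a single label. Let $\Phi_u$ be the likelihood ratio with respect to $\mathbb P_0$, given the row signs $u$ and averaged over the other hidden variables. Then*
$$\mathbb E_0[\Phi_u\Phi_{u'}]\le e^{\beta w^2},\qquad w=\delta^2\langle u,u'\rangle/r,$$
*where $\beta=n'\mu^2/2$ in the plain version and $\beta=2n'\mu^3$ in the masked version. In the plain version, the left side is also at most $e^{n'\mu|w|}$.*

*Proof.* The pairs are independent. Let $\pi_l$ be the probability that a pair receives $l$ observations, and let $b_l$ be the posterior probability that it is then light. Neither depends on $u$ or $\delta$.

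Given $l$, the rows of these observations are independent and uniform. In a light pair, an observation in row $i$ on side $\sigma\in\{\pm1\}$ has likelihood ratio $1+\delta u_iv\sigma$, where $v$ is the sign of the pair. Averaging over two independent copies of $v$ shows that $\mathbb E_0[\Phi_u\Phi_{u'}]=f(w)^{n'}$, where
$$f(w)=1+\sum_l\pi_lb_l^2\sum_{j\ge1}\binom l{2j}w^{2j}.$$

In the plain version, $f(w)=\cosh(\mu w)$, which gives both bounds.

In the masked version, $\pi_l\ge\mu e^{-1}/l!$ and $\pi_lb_l\le\mu^l/l!$. Thus $\pi_lb_l^2\le e\mu^{2l-1}/l!$, and
$$f(w)\le1+\frac4\mu\big(\cosh(\mu^2w)-1\big)\le\cosh(\mu^2w)^{4/\mu}\le e^{2\mu^3w^2}.\qquad∎$$

Both proofs below show that a successful procedure requires $\beta\delta^4\ge cr$ in each case where its sample can be simulated. In the second simulation case, use the masked version if $\mu\le1/2$. Otherwise use the plain version, for which $\beta\le n'\mu^3$. Substituting $\mu=rt_0/n'$ then yields
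$$\frac sm\ge\frac{c\sqrt{n/r}}{\epsilon^2}\qquad\text{and}\qquad\frac sm+\log m\ge\frac{c\,(n/r)^{2/3}}{\epsilon^{4/3}}.\tag{13}$$

### D.2 Proof of Theorem 8: clustering

Take $G=1\vee\lfloor(k-1)/2\rfloor$ and one label per group. The collection is $k$-clusterable, and $r\le4m/k$. Give the leftover rows independent uniform signs that do not affect the data.

With probability at least $0.98$, at least $0.95m$ rows lie in good groups and (12) holds for all their pairs of classes. Here we use $m\ge Ck$ and $n\ge C\log k$.

Suppose in addition that the output has cost at most $\epsilon$. Then at most $0.05m$ rows are at distance $c_1\delta/2$ or more from the mean of their part. Within each part, the other rows from good groups have the same sign $u_i$, by (12).

Let $\mathcal E$ be the event that some sign vector, constant on the output parts, agrees with $u$ on at least $0.9m$ rows. We have shown that a successful procedure has $\mathbb P(\mathcal E)\ge1/2$.

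Under $\mathbb P_0$, the output is independent of $u$. Hoeffding's inequality gives $\mathbb P_0(\mathcal E)\le2^ke^{-0.32m}$. By the Cauchy–Schwarz inequality and Lemma 15 with $u'=u$,
$$\frac14\le\mathbb P(\mathcal E)^2\le2^ke^{-0.32m}e^{G\beta\delta^4}.$$
Since $m\ge Ck$, this forces $\beta\delta^4\ge r/10$, and (13) follows.

The last assertion of Lemma 15 similarly gives $n'\mu\delta^2\ge r/10$ in the plain version, that is, $s\ge cm/\epsilon^2$. Combining this with (13) proves $s\ge cs^\star/\log m$. ∎

### D.3 Proof of Theorem 12: testing

We now randomize the number of labels in each group. Let $M=\lceil\log k\rceil+3$ and $J_0=4000M^5$.

**Lemma 16.** *There are probability measures $\chi_0$ on $[J_0]$ and $\chi_1$ on $[J_0]\cup\{\infty\}$ such that $\chi_1(\infty)\ge0.99$ and the first $M$ moments of $1/J$ agree under $\chi_0$ and $\chi_1$.*

The lemma is proved at the end of this section.

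Suppose first that $k>2J_0$, and take $G=\lfloor(k-1)/(2J_0)\rfloor$. Under hypothesis $H_a$, for $a\in\{0,1\}$, each group draws $J\sim\chi_a$. Its rows then draw independent uniform labels in $[J]$, or distinct labels if $J=\infty$.

**The hypotheses require different answers.** Under $H_0$, there are at most $2J_0G+1\le k$ classes.

Under $H_1$, apply Markov's inequality and (12), using $n\ge m\ge C$. With probability at least $0.95$, at least half of the groups are good and have $J=\infty$, and their rows are pairwise $c_1\delta$-separated. There are at least $m/4$ such rows. Any $k\le m/8$ centers leave at least $m/8$ of them at distance $c_1\delta/2$ or more. Hence $\mathrm{dist}_k\ge c_1\delta/16\ge\epsilon$.

A successful tester therefore forces the two laws of the counts to be at total variation distance at least $1/4$.

**The hypotheses are close.** Consider one group. Call *skeleton* the number of observations for each row and each pair, with their sides omitted. Its law is the same under $H_0$, $H_1$ and $\mathbb P_0$.

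Given the skeleton, the sides $\sigma_o$ of the observations are independent uniform signs under $\mathbb P_0$. Expanding the likelihood ratio under $H_a$ over subsets $O$ of the observations gives
$$\Phi^{(a)}=\sum_O\delta^{|O|}\,b(O)\,\gamma_a(O)\prod_{o\in O}\sigma_o.$$
The coefficients come from averaging over the hidden variables.

- The number $b(O)$ is zero unless every row and every pair occurs an even number of times in $O$. In that case, it is the posterior probability that all pairs met by $O$ are light.
- The number $\gamma_a(O)\in[0,1]$ is the probability that every combination of a label and a pair occurs an even number of times in $O$.

The probability that $j$ given rows are split by their labels into a specified partition with $l$ blocks is $J(J-1)\cdots(J-l+1)/J^j$. This is a polynomial in $1/J$ of degree less than $j$, and its value at $0$ is the probability for $J=\infty$.

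If $b(O)\ne0$ and $|O|\le2M$, then $O$ meets at most $M$ rows. Lemma 16 then gives $\gamma_0(O)=\gamma_1(O)$. By orthogonality,
$$\mathbb E_0\big(\Phi^{(0)}-\Phi^{(1)}\big)^2\le\mathbb E_0\sum_{|O|>2M}\delta^{2|O|}b(O)^2\le16^{-M}\Gamma,\qquad\Gamma:=\mathbb E_0\sum_O(2\delta)^{2|O|}b(O)^2.$$

The quantity $\Gamma$ is the second moment of the likelihood ratio for a group with a single label and amplitude $2\delta$. Suppose that $\beta\delta^4\le cr$ with $c$ small. Lemma 15 and the sub-Gaussian bound for a sum of signs give
$$\Gamma\le\mathbb E_{u,u'}\exp\Big(\frac{16\beta\delta^4\langle u,u'\rangle^2}{r^2}\Big)\le\Big(1-\frac{32\beta\delta^4}r\Big)^{-1/2}\le1.001.$$
Summing over the groups, the total variation distance is at most $G4^{-M}\le1/64$. This is a contradiction, so $\beta\delta^4\ge cr$.

**Small $k$.** If $k\le2J_0$, take $G=1$ and compare $\mathbb P_0$, under which all rows are equal, with $J=\infty$. The separation argument is unchanged. The same expansion bounds the total variation distance by $\sqrt{\Gamma-1}/2$, so again $\beta\delta^4\ge cr$.

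**Conclusion.** In both cases (13) holds, with $r\le8J_0m/k$. Since $r\le m\le n$, its first inequality also gives $s\ge cm/\epsilon^2$. Therefore
$$s\ge\frac{cs^\star}{J_0^{2/3}\log m}\ge\frac{cs^\star}{\log^5m}.\qquad∎$$

**Proof of Lemma 16.** Put $A=4M^5$, so that $J_0=1000A$. For $1\le j\le M$, put $J_j=\lceil A/j^2\rceil$. The points $x_j=A/J_j$ satisfy
$$x_0=10^{-3},\qquad j^2-\frac1{4M}\le x_j\le j^2\quad(j\ge1).$$
Lagrange interpolation gives numbers $w_0,\dots,w_M$ such that $p(0)=\sum_jw_jp(1/J_j)$ for every polynomial $p$ of degree at most $M$.

For $j\ge1$, with products over $l\in[M]\setminus\{j\}$,
$$|w_j|=\frac{x_0}{x_j-x_0}\prod_l\frac{x_l}{|x_l-x_j|}\le\frac{2x_0}{j^2}\cdot\frac43\prod_l\frac{l^2}{|l^2-j^2|}.$$
The last product equals $2(M!)^2/((M-j)!(M+j)!)\le2$. Hence $\sum_{j\ge1}|w_j|\le0.01$. Since $\sum_jw_j=1$, we also have $w_0>0$.

Let $\chi_0$ give mass proportional to $w_j$ to each $J_j$ with $w_j>0$. Let $\chi_1$ give mass proportional to $1$ to $\infty$, and proportional to $|w_j|$ to each $J_j$ with $w_j<0$. The two normalizing constants are equal and at most $1.01$, so $\chi_1(\infty)\ge0.99$. The interpolation identity shows that the first $M$ moments agree. ∎
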